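\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\title{A single rounding rule for scheduling\\ a group of heat pumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several on/off heating devices share one electricity supply, and each of them has to cover a known heat demand from its own buffer with a given initial charge. Fink proved that a feasible schedule, if one exists, can be found in polynomial time with a peak at most $E$ above the optimum, where $E$ is the largest amount of electricity that one device consumes or produces in a time interval. For the difference between the highest and the lowest load, the error is at most $2E$. His proof rounds a linear relaxation in three phases, analysed in seven lemmas. We prove the same rounding theorem, with the same running time, from one rule and one short lemma. The relaxed schedule and its partial sums are written on the arcs of a network, and flow is pushed along cycles and paths. A single inequality, valid at every vertex, then gives both the feasibility of the schedule and the bound on its error.
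\end{abstract}

\section{Introduction}

A house with a hot water tank need not produce heat at the moment when the heat is used. When many such houses share an electricity network, this freedom can be spent on lowering the peak of their joint consumption, which is the quantity the network has to be built for.

Fink and Hurink \cite{FH} showed that minimizing this peak is NP-hard. Fink \cite{Fink} then gave approximation algorithms for four versions of the problem, with an error that does not grow with the number of houses. All four algorithms rest on one theorem about rounding fractional schedules. This paper gives a short, self-contained proof of that theorem.

\subsection{Problem statement and results} \label{sec:problem}

We use the model and the notation of \cite{Fink}; the Appendix lists the symbols. Let $\cC=\{1,\dots,C\}$ be the set of heating systems and $\cT=\{1,\dots,T\}$ the set of time intervals. System $c$ has three parts.
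\begin{itemize}\itemsep=0em
\item Its \emph{converter} is on ($x_{c,t}=1$) or off ($x_{c,t}=0$) during interval $t$. When on, it produces heat $H_c>0$ and consumes electricity $E_c\neq 0$. A negative $E_c$ stands for a device that generates electricity.
\item Its \emph{buffer} holds heat $s_{c,t}$ at the start of interval $t$, between given limits $L_{c,t}$ and $U_{c,t}$. The initial charge is fixed by $L_{c,1}=U_{c,1}$.
\item Its \emph{demand} $D_{c,t}$ is known in advance.
\end{itemize}
Thus a schedule $x$ is \emph{feasible} if for every $c\in\cC$
\begin{align}
s_{c,t+1}&=s_{c,t}+H_cx_{c,t}-D_{c,t} &&\text{for } t\in\cT, \label{eq:charge}\\
L_{c,t}&\le s_{c,t}\le U_{c,t} &&\text{for } t\in\cT\cup\{T+1\}, \label{eq:buffer}\\
x_{c,t}&\in\{0,1\} &&\text{for } t\in\cT. \label{eq:binary}
\end{align}
All other appliances add a known base load $F_t$. For any real matrix $x$, we write its partial sums and its total load as
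\[
\hat x_{c,t}=\sum_{i=1}^t x_{c,i} \qquad\text{and}\qquad \breve x_t=F_t+\sum_{c\in\cC}E_cx_{c,t},
\]
where $\hat x_{c,0}=0$. The four peak shaving problems ask for a feasible schedule minimizing
\begin{center}
\begin{tabular}{ll}
Basic: & $\max_t \breve x_t$, where all $F_t$ are zero,\\
Maximal: & $\max_t \breve x_t$,\\
Absolute: & $\max_t |\breve x_t|$,\\
Fluctuation: & $\max_t \breve x_t-\min_t \breve x_t$.
\end{tabular}
\end{center}
Let $E=\max_{c}|E_c|$. In this model we reprove the two theorems of \cite{Fink}. Theorem~\ref{thm:round} rounds a fractional schedule so that every partial sum changes by less than $1$ and every load by less than $E$. Theorem~\ref{thm:error} deduces the approximation algorithms. The statements differ from Fink's only in that the error bounds are strict.

\subsection{Approximation error}

Let $m^O$ be the optimal value and $m^A$ the value of the computed schedule. Since $m^O$ can be zero, the error is measured by the difference $m^A-m^O$. As noted in \cite{Fink}, a ratio follows for the basic problem when all $E_c$ are positive and every converter has to run at least once. Then $m^O\ge E$, so an error of $E$ gives $m^A\le 2m^O$.

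\subsection{Motivation}

The proof in \cite{Fink} groups the non-integer entries of each converter into equivalence classes and modifies the solution until a bipartite graph on these classes and the time intervals is a forest. It then orders the classes. Finally, it rounds each class by one of four combinations of floor and ceiling formulas, and checks the buffers and the loads by separate inductions. We know of no other published proof.

The classes, the order and the case distinction are there because a change of one entry moves all later partial sums. They become unnecessary if each partial sum is a variable of its own. The equation $\hat x_{c,t}=\hat x_{c,t-1}+x_{c,t}$ can then be treated just like a load: we allow it an error of less than one unit. After rounding, this error is an integer, so it is zero.

\subsection{Overview}

Section~\ref{sec:related} says where the ingredients come from. Sections~\ref{sec:reform} and~\ref{sec:ideas} reduce the scheduling problems to the rounding theorem, as in \cite{Fink}. The new proof consists of Section~\ref{sec:rule}, which rounds a flow in an arbitrary network, and Section~\ref{sec:proof}, which applies this to schedules. Section~\ref{sec:conclusion} contains closing remarks.

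\section{Related works} \label{sec:related}

Rounding a linear program at the price of one largest item goes back, in machine scheduling, to Lenstra, Shmoys and Tardos \cite{LST} and Shmoys and Tardos \cite{ST}. Making a circulation integral by pushing flow around cycles is classical; see Kang and Payor \cite{KP} for fast implementations. The first phase of Fink's proof \cite[Lemma~5.1]{Fink} also moves electricity around cycles.

Our rounding rule is an adaptation of a known one. Shifting values along a cycle or a maximal path is the pipage rounding of Ageev and Sviridenko \cite{AS} and the dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan \cite{GKPS}. From \cite{GKPS} we also take the observation that a vertex is unaffected until only one fractional edge is left at it. Cherniavskii et al.\ \cite[Lemma~4]{Open} prove a close relative of our Lemma~\ref{lem:flow} for bipartite graphs with non-negative weights, stated with a non-strict inequality. We need a directed graph and a strict inequality.

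Representing partial sums by additional edges is also a known device. G\"olz, Peters and Procaccia \cite{GPP} combine it with dependent rounding in an unweighted apportionment problem. Liu and Reis \cite{LR} describe a network of the same shape as ours for the weighted chairman assignment problem. There the weights belong to the time intervals rather than to the rows, and their proof uses a different method.

Finally, Knuth \cite{Knuth} and Doerr, Friedrich, Klein and Osbild \cite{DFKO} round unweighted matrices with small errors in the partial sums of both rows and columns. Weights can be added to such results by sorting, as in \cite{ST} and in the utility guarantee of Budish, Che, Kojima and Milgrom \cite{BCKM}. Section~\ref{sec:conclusion} compares this route with ours.

Our contribution is the observation that Fink's theorem, with weights of both signs, is one application of cycle and path rounding to a network whose arcs have different units. The proofs of Theorems~\ref{thm:round} and~\ref{thm:error} use none of the results above.

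\section{Reformulation of the problem} \label{sec:reform}

As in \cite{FH,Fink}, we first eliminate the states of charge. Summing \eqref{eq:charge} gives $s_{c,t+1}=L_{c,1}+H_c\hat x_{c,t}-\sum_{i\le t}D_{c,i}$. Define the integers
\[
A_{c,t}=\ceil{\frac{L_{c,t+1}-L_{c,1}+\sum_{i\le t}D_{c,i}}{H_c}}
\qquad\text{and}\qquad
B_{c,t}=\floor{\frac{U_{c,t+1}-L_{c,1}+\sum_{i\le t}D_{c,i}}{H_c}}.
\]
The partial sums of a binary matrix are integers and $H_c>0$, so a binary $x$ is feasible exactly when
\begin{equation}\label{eq:sum}
A_{c,t}\le \hat x_{c,t}\le B_{c,t}\qquad\text{for all } c\in\cC,\ t\in\cT.
\end{equation}

\section{Ideas of the algorithm} \label{sec:ideas}

The \emph{relaxed problem} minimizes the chosen objective over all matrices in $[0,1]^{\cC\times\cT}$ that satisfy \eqref{eq:sum}. The algorithm solves it and rounds the result by the following theorem, whose running time counts arithmetic operations.

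\begin{theorem}[{cf.\ \cite[Theorem~4.1]{Fink}}]\label{thm:round}
Let $E_1,\dots,E_C$ be non-zero real numbers and $E=\max_c|E_c|$. Given $y\in[0,1]^{\cC\times\cT}$, one can compute in time $\cO(T^2C^2)$ a matrix $x\in\{0,1\}^{\cC\times\cT}$ with
\begin{align}
\floor{\hat y_{c,t}}\le \hat x_{c,t}&\le\ceil{\hat y_{c,t}} &&\text{for all } c\in\cC,\ t\in\cT, \label{eq:bounds}\\
\Bigl|\sum_{c\in\cC}E_cx_{c,t}-\sum_{c\in\cC}E_cy_{c,t}\Bigr|&<E &&\text{for all } t\in\cT. \label{eq:approx}
\end{align}
\end{theorem}

We postpone the proof and first derive the approximation guarantee.

\begin{theorem}[{cf.\ \cite[Theorem~4.2]{Fink}}]\label{thm:error}
For each problem of Section~\ref{sec:problem} with rational data, a polynomial-time algorithm either finds a feasible schedule or correctly reports that there is none. The schedule satisfies $m^A-m^O<E$ for the basic, maximal and absolute problems, and $m^A-m^O<2E$ for the fluctuation problem.
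\end{theorem}

\begin{proof}
With one or two extra variables bounding the loads, the relaxed problem is a linear program, so it can be solved in polynomial time \cite{Kha}. If it is infeasible, no feasible schedule exists. Otherwise let $y$ be an optimal solution, whose value is at most $m^O$, and let $x$ be given by Theorem~\ref{thm:round}. The numbers that occur in the rounding have polynomial size; see the end of Section~\ref{sec:rule}.

Since $\hat y_{c,t}$ lies between the integers $A_{c,t}$ and $B_{c,t}$, so does $\hat x_{c,t}$ by \eqref{eq:bounds}. Hence $x$ is feasible. By \eqref{eq:approx}, passing from $y$ to $x$ changes every load by less than $E$. The same therefore holds for the largest load, the smallest load and the largest absolute load. Each of the first three objectives is one of these quantities, and the fluctuation is a difference of two of them.
\end{proof}

\section{Rounding rule} \label{sec:rule}

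A \emph{network} is an orientation of a finite simple graph without isolated vertices, in which every arc $a$ has a \emph{unit} $u_a>0$. A \emph{flow} assigns a real number to every arc; it may be negative and need not be conserved. The \emph{excess} of a vertex is the flow on its entering arcs minus the flow on its leaving arcs. An arc is \emph{fractional} if its flow is not an integer multiple of its unit, and a \emph{leaf} is a vertex incident with exactly one fractional arc.

\begin{algo}\label{alg}
Repeat the following step while some arc is fractional. Ignoring directions, the fractional arcs either contain a cycle, or form a forest and so contain a path between two leaves. Walk along this cycle or path, adding $\alpha$ to the flow of the arcs passed forwards and subtracting $\alpha$ from the flow of the arcs passed backwards. Here $\alpha$ is the least positive number for which one of these arcs stops being fractional.
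\end{algo}

\begin{lemma}\label{lem:flow}
On a network with $n$ arcs and any initial flow, Algorithm~\ref{alg} stops in time $\cO(n^2)$, and
\begin{itemize}\itemsep=0em
\item[\textup{(R1)}] the final flow of every arc $a$ lies in $u_a\Z$ and differs from its initial flow by less than $u_a$;
\item[\textup{(R2)}] the final excess of every vertex $v$ differs from its initial excess by less than the largest unit of an arc incident with $v$.
\end{itemize}
\end{lemma}

\begin{proof}
A step changes only fractional arcs and reduces their number. So there are at most $n$ steps, and each takes time $\cO(n)$ by depth-first search. The flow of a fractional arc lies strictly between two consecutive multiples of its unit, and by the choice of $\alpha$ it ends at one of these two. Therefore
\begin{equation}\label{eq:star}
\text{at every moment, the flow of each arc $a$ differs from its final value by less than $u_a$.}
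\end{equation}
Applied at the start, this gives (R1).

A step preserves the excess of every vertex except the two ends of a path, and these are leaves. So if $v$ is never a leaf, its excess never changes. Otherwise, consider the first moment at which $v$ is a leaf, and let $a$ be its fractional arc. Until then, the excess of $v$ has not changed. From then on, $a$ is the only arc at $v$ that can change, and by \eqref{eq:star} its net change is less than $u_a$ in absolute value. This gives (R2).
\end{proof}

If the units and the initial flows are rational with common denominator $q$, then every $\alpha$ and every later flow is a multiple of $1/q$. No flow moves further than one unit from its initial value, so all numbers have polynomial size.

\section{Rounding of relaxed solutions} \label{sec:proof}

We now let electricity flow from the time intervals to the heating systems, where it accumulates; see Figure~\ref{fig}.

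\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,x=2.9cm,y=1.4cm,font=\small]
\foreach \p in {1,2,3} {\node[draw,circle] (m\p) at (\p,0) {$\p$};}
\foreach \p in {1,2,3,4} {
  \node[draw,rounded corners] (a\p) at (\p,1) {$(1,\p)$};
  \node[draw,rounded corners] (b\p) at (\p,-1) {$(2,\p)$};
}
\foreach \p/\q in {1/2,2/3,3/4} {
  \draw[->] (m\p) -- node[right] {$E_1y_{1,\p}$} (a\p);
  \draw[->] (m\p) -- node[right] {$E_2y_{2,\p}$} (b\p);
  \draw[->] (a\p) -- node[above] {$E_1\hat y_{1,\p}$} (a\q);
  \draw[->] (b\p) -- node[below] {$E_2\hat y_{2,\p}$} (b\q);
}
\end{tikzpicture}
\caption{The network and its initial flow for two heating systems and three time intervals.}
\label{fig}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Take a vertex $t$ for each $t\in\cT$, and a vertex $(c,t)$ for each $c\in\cC$ and $1\le t\le T+1$. For each $c\in\cC$ and $t\in\cT$, add two arcs with unit $|E_c|$:
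\[
t\to(c,t)\ \text{ with flow } E_cy_{c,t},
\qquad\qquad
(c,t)\to(c,t+1)\ \text{ with flow } E_c\hat y_{c,t}.
\]
There are $2TC$ arcs, so Algorithm~\ref{alg} takes time $\cO(T^2C^2)$. Write the final flows of these two arcs as $E_cx_{c,t}$ and $E_cX_{c,t}$, and put $X_{c,0}=0$. By (R1), $x_{c,t}$ and $X_{c,t}$ are integers at distance less than $1$ from $y_{c,t}$ and $\hat y_{c,t}$, respectively. Hence $x_{c,t}\in\{0,1\}$ and $\floor{\hat y_{c,t}}\le X_{c,t}\le\ceil{\hat y_{c,t}}$.

At a vertex $(c,t)$ with $t\le T$, all arcs have unit $|E_c|$ and the initial excess is $E_c(\hat y_{c,t-1}+y_{c,t}-\hat y_{c,t})=0$. So (R2), divided by $|E_c|$, says that
\[
|X_{c,t-1}+x_{c,t}-X_{c,t}|<1.
\]
The left side is an integer, so it is zero. Thus $X_{c,t}=\hat x_{c,t}$ for all $t\in\cT$, which proves \eqref{eq:bounds}.

At a vertex $t$, the excess changes from $-\sum_cE_cy_{c,t}$ to $-\sum_cE_cx_{c,t}$, and the largest unit is $E$. So (R2) is exactly \eqref{eq:approx}.
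\end{proof}

\section{Conclusion} \label{sec:conclusion}

The buffer constraints and the bound on the load are the same inequality (R2), read at two kinds of vertices. The signs of the numbers $E_c$ play no role in the proof. We close with three remarks.

First, the bound $E$ in \eqref{eq:approx} cannot be replaced by $\gamma E$ for a constant $\gamma<1$. For $C=1$ and $y_{1,t}=1/T$, condition \eqref{eq:bounds} forces some $x_{1,t}$ to be $1$, and the load of that interval changes by $(1-1/T)E$.

Second, prices $p_{c,t}$ can be included by the usual choice of direction (see \cite{KP}). Charge $p_{c,t}/E_c$ times the flow on the arc $t\to(c,t)$. In one of the two directions of the walk, a step does not increase the total charge. Always taking that direction yields Theorem~\ref{thm:round} with the additional property $\sum p_{c,t}x_{c,t}\le\sum p_{c,t}y_{c,t}$.

Third, there is another derivation for a reader willing to quote a matrix rounding theorem. By \cite[Theorem~1]{DFKO}, the entries of a $C\times T$ matrix can be rounded up or down, in time $\cO(TC\log(TC))$, so that the sum of every initial segment of a row or a column changes by less than $1$. For each $c$ with $E_c<0$, replace $E_c$, $y_{c,t}$ and $x_{c,t}$ by $-E_c$, $1-y_{c,t}$ and $1-x_{c,t}$; this affects neither \eqref{eq:bounds} nor \eqref{eq:approx}. Sort the rows so that $E_1\ge\dots\ge E_C$, put $E_{C+1}=0$, and apply the quoted theorem. The rows give \eqref{eq:bounds}, and the columns give \eqref{eq:approx} because
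\[
\sum_{c\in\cC}E_c(x_{c,t}-y_{c,t})=\sum_{c\in\cC}(E_c-E_{c+1})\sum_{j\le c}(x_{j,t}-y_{j,t}).
\]
This route is faster, but it leaves the rounding itself to the quoted theorem. The proof in Sections~\ref{sec:rule} and~\ref{sec:proof} includes the rounding, and it needs no change of signs, no sorting, no partial sums of columns and no summation by parts.

\section{Appendix}

In the following list, $c$ is a heating system, $t$ a time interval and $a$ an arc.
\medskip

\begin{tabular}{cl}
$\cC$, $\cT$ & the $C$ heating systems and the $T$ time intervals\\
$E_c$, $H_c$ & electricity input and heat output of a converter that is on\\
$E$ & $\max_c|E_c|$\\
$D_{c,t}$, $F_t$ & heat demand and base load\\
$s_{c,t}$, $L_{c,t}$, $U_{c,t}$ & charge of a buffer and its limits\\
$A_{c,t}$, $B_{c,t}$ & integer limits on $\hat x_{c,t}$\\
$x$, $y$ & binary and relaxed schedule\\
$\hat x_{c,t}$, $\breve x_t$ & partial sum and total load; likewise for $y$\\
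$X_{c,t}$ & rounded value of $\hat y_{c,t}$, shown to equal $\hat x_{c,t}$\\
$m^O$, $m^A$ & optimal value and value of the computed schedule\\
$u_a$ & unit of an arc\\
$\alpha$ & amount of flow pushed in one step\\
\end{tabular}

\end{document}
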